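# When More Series Hurt: Maximum Likelihood Dating of a Factor That Switches Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the likelihood estimator of Urga and Wang (2024) for a factor model with $N$ series, $T$ periods and two hidden regimes, when $d$ of the factors switch off in the second regime. The numbers of factors are known and the error variance in the likelihood is fixed at one. With i.i.d. standard normal errors, the regime probabilities at the global maximum are consistent, on average over time, if and only if $N=o(T\log^2T)$. Thus adding informative series can destroy consistency in a correctly specified model. Within this range, the exact exponent of the misdating rate is obtained for i.i.d. Gaussian factors and Markov regimes. If the remaining factors keep their loadings, the exponent equals the optimal value $d/2$ up to $N=q_1q_2T$ and declines afterwards, where $q_1,q_2$ are the regime frequencies. For weakly dependent and heteroscedastic errors, $N=o(T\log T)$ is sufficient for consistency and cannot be improved. Confining the loadings to the span of the full sample principal components restores consistency and the optimal exponent in the Gaussian model, whatever the ratio $N/T$.

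## 1 Introduction

The number of factors driving a large panel need not be constant. A factor may be active during financial stress or under one policy, and absent otherwise. Emerging and disappearing factors are a standard case in the literature on structural breaks, see Cheng, Liao and Schorfheide (2016). Duan, Bai and Han (2023) shows that such a break can be dated consistently from the log determinants of the second moments of the estimated factors. Gurdogan and Menz (2026) studies a regularized version of that criterion under very general errors.

Less is known when a factor switches on and off repeatedly at unknown dates. For large factor models with hidden regimes, Liu and Chen (2016) combines eigenanalysis with the Viterbi algorithm, and Barigozzi and Massacci (2025) runs an EM algorithm on estimated principal components. Urga and Wang (2024) maximizes a Gaussian mixture likelihood over all the loadings and proves that the regime probabilities converge faster than any power of $N$. Their identification condition rules out a loading space that is contained in another, which is exactly what happens when a factor switches off.

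In that theory a larger cross section only helps, and Qin and Qu (2026) also finds that disaggregation sharpens regime classification. This paper asks whether more series still help the likelihood when a factor switches off. The answer is that they help only up to a point, which can be located exactly.

More specifically, consider two regimes with nested loading spaces of known dimensions, and the global maximizer of the likelihood with unit error variance. There are four results.

1. With i.i.d. standard normal errors, the regime probabilities are consistent on average if and only if $N=o(T\log^2T)$. Beyond this range a positive fraction of the periods is assigned to the wrong regime with probability close to one.
2. Within this range, if also the factors are i.i.d. Gaussian and the regimes are Markov, the misdating rate is $N^{-d/(2\theta)}$ to first order in the exponent. Here $d$ factors switch off and $\theta$ is an explicit function of $N/T$. When the other loadings are unchanged, $\theta=\max\{1,\sqrt{N/(q_1q_2T)}\}$.
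3. Under a standard bound on the norm of the error matrix and weak cross-sectional dependence, $N=o(T\log T)$ gives consistency. Beyond this range, one period with a large but bounded error variance can erase the second regime.
4. These losses are avoidable. In the Gaussian model, restricting the loadings to the span of the leading principal components attains the optimal exponent $d/2$ for all $N$ and $T$.

Boivin and Ng (2006) shows that additional series can harm factor estimates when they are noisy or cross-correlated. The first two results need neither feature. Their mechanism is noise accumulation, which is familiar from high dimensional classification (Fan and Fan, 2008). In Gaussian location mixtures it limits every procedure (Ndaoud, 2022), whereas here it is a defect of the estimator. Lederman et al. (2026) shows that Lloyd's algorithm fails in high dimension and reports that principal components help. That failure is algorithmic, while the present one concerns the global optimum. The use of full sample principal components is borrowed from Duan, Bai and Han (2023) and Barigozzi and Massacci (2025).

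Section 2 describes the model and the estimators, Section 3 gives the assumptions and the results, and Section 4 concludes. The appendix contains the proofs.

All limits are taken as $N$ and $T$ tend to infinity jointly, and $\kappa=N/T$. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. $P_A$ is the projection on the columns of $A$, and $M_A=I-P_A$. "W.p.a.1" means with probability approaching one.

## 2 Identification and Estimation

For $t=1,\dots,T$, the $N$ dimensional observation is
$$x_t=\Lambda_j^0f_t^0+e_t\quad\text{if } z_t=j,\qquad j=1,2,$$
where $z_t$ is the hidden state, $\Lambda_j^0$ is $N\times r_j$, and $r_1>r_2\ge1$ are fixed and known. Let $d=r_1-r_2$, $X=(x_1,\dots,x_T)'$ and $E=(e_1,\dots,e_T)'$. The loading spaces are nested:
$$\Lambda_2^0=\Lambda_1^0\Gamma .$$
In the leading case $\Gamma=(I_{r_2},0)'$, the last $d$ factors switch off and nothing else changes.

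### 2.1 Identification

Urga and Wang (2024) requires $N^{-1}\|M_{\Lambda_k^0}\Lambda_j^0f_t^0\|^2$ to stay away from zero for $j\ne k$. Here this quantity is identically zero for $j=2$, $k=1$, so regime 1 fits every observation at least as well as regime 2. The regimes are nevertheless distinguishable. At the true loadings, the determinant in the Gaussian density charges regime 1 about $\frac d2\log N$ per period for its extra factors. The evidence for regime 2 is therefore of order $\log N$ rather than $N$.

### 2.2 Estimators

Let $L(x;\Lambda_j)$ be the density of $\mathcal N(0,\Lambda_j\Lambda_j'+I_N)$. Fixing the error variance at one is the option used in the simulations of Urga and Wang (2024). Their log-likelihood is
$$l(\Lambda_1,\Lambda_2)=\log\sum_{z'\in\{1,2\}^T}\Pr(z'\mid Q,\phi)\prod_{t=1}^TL(x_t;\Lambda_{z'_t}),$$
where $\Pr(\cdot\mid Q,\phi)$ is the law of a Markov chain with transition matrix $Q$ and initial law $\phi$. The entries of $Q$ and $\phi$ are bounded below by a fixed positive constant. Subject to this, they may be misspecified or estimated.

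Let $\tilde\Lambda$ be any global maximizer and $\tilde p_{tj|T}$ the smoothed probabilities at $\tilde\Lambda$. The probability placed on the wrong regime and the number of misdated periods are
$$\tilde w_t=1-\tilde p_{tz_t|T},\qquad \tilde m=\#\{t:\tilde w_t\ge1/2\}.$$
The regime probabilities are called *consistent* if $T^{-1}\sum_t\tilde w_t\overset p\to0$. The estimated probability of a move from $k$ to $j$ is $\tilde Q_{jk}=\sum_{t\ge2}\tilde p_{tjk|T}/\sum_{t\ge2}\tilde p_{t-1,k|T}$, where $\tilde p_{tjk|T}$ is the smoothed probability of $(z_t,z_{t-1})=(j,k)$.

The *restricted estimator* maximizes the same likelihood with the columns of $\Lambda_1$ and $\Lambda_2$ confined to the span of $\hat V$, the $r_1$ leading orthonormal eigenvectors of $X'X$. Equivalently, the likelihood is applied to the $r_1$ dimensional series $\hat V'x_t$. Its errors are denoted by $\hat w_t$ and $\hat m$.

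## 3 Asymptotic Results

### 3.1 Assumptions

**Assumption 1.** $N^{-1}\Lambda_1^{0\prime}\Lambda_1^0$ has a positive definite limit, and $\Lambda_2^0=\Lambda_1^0\Gamma$ for a fixed matrix $\Gamma$ of rank $r_2$.

**Assumption 2.** For $j=1,2$, $T^{-1}\sum_t1_{z_t=j}\overset p\to q_j>0$ and $T^{-1}\sum_{z_t=j}f_t^0f_t^{0\prime}\overset p\to q_jI_{r_j}$. The empirical law of $\{f_t^0:z_t=j\}$ converges weakly in probability to a nonrandom law $F_j$ that has second moment $I_{r_j}$ and gives no mass to any proper linear subspace.

The identity matrix is a normalization. Assumption 2 permits dynamic non-Gaussian factors and a non-Markovian state.

**Assumption 3.** $\|E\|^2=O_p(N+T)$ and $\sum_t\|P_{\Lambda_1^0}e_t\|^2=O_p(T)$.

Assumption 3 permits heteroscedasticity and weak dependence in both dimensions.

**Assumption 4.** The $e_{it}$ are i.i.d. $\mathcal N(0,1)$ and independent of the factors and the states.

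**Assumption 5.** $z_t$ is a Markov chain with a fixed positive transition matrix $Q^0$ and stationary law $(q_1,q_2)$. Given the states, the $f_t^0$ are independent standard normal vectors.

Assumption 4 implies Assumption 3, and Assumption 5 implies Assumption 2. Under both, the likelihood with the true $(Q,\phi)$ is correctly specified.

### 3.2 Asymptotic Results

**Consistency of the estimated regime probabilities**

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold.*

*(1) If $N/(T\log^2T)\to0$, then $T^{-1}\sum_t\tilde w_t\overset p\to0$.*

*(2) If $\liminf N/(T\log^2T)>0$, there is $\epsilon>0$ such that for every $p<1$, w.p.a.1 at least $\epsilon T$ periods have $z_t=2$ and $\tilde p_{t1|T}\ge p$. If Assumption 5 also holds, $\|\tilde Q-Q^0\|$ exceeds a positive constant w.p.a.1.*

The reason is that the loadings shared by the two regimes are estimated twice, from different subsamples. The two estimates differ by a vector of norm about $\sqrt{N/T}$. The inner product of this vector with $e_t$ competes with the true evidence, which is of order $\log N$. Part (2) also shows that probabilities close to zero or one do not indicate accurate dating.

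**The number of misdated periods**

The next result is a benchmark. Polynomial error rates of this type are well known in subspace classification with known parameters, see Nokleby, Rodrigues and Calderbank (2015) and Huang, Qiu and Calderbank (2016).

**Proposition 1.** *Under Assumptions 1, 4 and 5, there is $c>0$ such that if $TN^{-d/2}\to\infty$, every estimator of $(z_1,\dots,z_T)$ makes at least $cTN^{-d/2}$ errors w.p.a.1, even if it uses the true parameters.*

Let $\rho_1,\dots,\rho_{r_2}$ be the eigenvalues of $\Gamma'\Gamma$, let $s_l=\rho_l/q_1+1/q_2$, and define
$$\theta=\theta(\kappa)=\max\left\{1,\ \max_l\left[\frac{1-\rho_l}2+\sqrt{\frac{(1-\rho_l)^2}4+\kappa s_l}\,\right]\right\}.$$

**Theorem 2.** *Under Assumptions 1, 4 and 5, if $N/(T\log^2T)\to0$, then for every $\delta\in(0,1)$, w.p.a.1,*
$$\left\lfloor TN^{-(1+\delta)d/(2\theta)}\right\rfloor\ \le\ \tilde m\ \le\ TN^{-(1-\delta)d/(2\theta)} .$$

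The bracket in the definition of $\theta$ is the larger root of $x^2-(1-\rho_l)x-\kappa s_l$. Evaluating this polynomial at $x=1$ shows that $\theta=1$ if and only if
$$\frac NT\le\kappa^*=\left(\frac1{q_1}+\frac1{q_2\min_l\rho_l}\right)^{-1}.$$
Below $\kappa^*$ the estimator matches the exponent in Proposition 1. Above it, the exponent is strictly decreasing in $N/T$. In the leading case,
$$\kappa^*=q_1q_2,\qquad\theta=\max\left\{1,\sqrt{N/(q_1q_2T)}\right\}.$$
The critical ratio is then at most $1/4$, and it is about $0.13$ when one regime occupies 15% of the sample. The transition therefore occurs while $N$ is still well below $T$.

**Dependent and heteroscedastic errors**

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(1) Under Assumption 3, if $N/(T\log T)\to0$, then $T^{-1}\sum_t\tilde w_t\overset p\to0$.*

*(2) Let $N\ge c_0T\log T$ for some $c_0>0$. Let the errors be as in Assumption 4, except that those of period $t=1$ have a fixed variance $K>4(r_1+r_2)+2r_1/c_0$. Then $T^{-1}\sum_t\tilde p_{t2|T}\overset p\to0$.*

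The errors in part (2) satisfy Assumption 3, so the rate in part (1) is sharp. The likelihood gains more by spending the second regime on one noisy period than by using it for the $q_2T$ periods that belong to it.

**The restricted estimator**

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(1) $T^{-1}\sum_t\hat w_t\overset p\to0$ under Assumption 4 with no condition on $N/T$, and under Assumption 3 if $N=O(T^2)$.*

*(2) Under Assumptions 4 and 5, with no condition on $N/T$, $\hat m\le TN^{-(1-\delta)d/2}$ w.p.a.1 for every $\delta\in(0,1)$.*

**Remark 1.** Suppose one factor switches off and Assumptions 1, 4 and 5 hold. Since $\theta^{-1}\log N\le\log T+O(1)$, Theorems 1 and 2 give $\tilde m\ge T^{1/2-\delta}$ w.p.a.1 for every $\delta>0$, however $N$ is chosen. In contrast, the restricted estimator dates every period correctly w.p.a.1 once $N\ge T^{2+\delta}$.

## 4 Conclusions

When a factor switches off, the evidence for the smaller regime grows like $\log N$, while the noise from estimating the shared loadings twice grows like $\sqrt{N/T}$. In the Gaussian model this comparison gives a critical ratio $N/T$ for optimal dating and a necessary and sufficient condition for consistent dating. A preliminary principal components step removes both restrictions.

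The results are asymptotic and concern the global maximizer, with two regimes, known numbers of factors and a fixed error variance. They do not describe the local maxima at which the EM algorithm may stop. That question, and the extension to several partially nested regimes, are left for further study.

# APPENDIX

## A Notation and Preliminary Lemmas

The letters $c$ and $C$ denote positive constants, and $\bar r=r_1+r_2$. All claims can be checked along subsequences, and this is done freely. For $k=1,2$, the conditions $N=o(T\log^kT)$ and $N=o(T\log^kN)$ are equivalent: either forces $N\le T^2$, both hold if $N\le\sqrt T$, and in between the logarithms are comparable.

Rotate $\mathbb R^N$ so that the first $r_j$ coordinates span $\Lambda_j^0$ for $j=1,2$. This changes neither the assumptions nor the regime probabilities. Write $X=(Y,W)$, where $W$ has $n=N-r_1$ columns and contains only errors. The rows of $Y$ are $y_t'=(a_t',b_t')$ with $a_t\in\mathbb R^{r_2}$ and $b_t\in\mathbb R^d$.

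Let $\sqrt NK_j$ be the top $r_j\times r_j$ block of $\Lambda_j^0$, so that $K_j$ and $K_j^{-1}$ are bounded. Put
$$u_{1t}=K_1^{-1}y_t/\sqrt N,\qquad u_{2t}=K_2^{-1}a_t/\sqrt N,$$
and let $U_j$ have rows $u_{jt}'$. Always $\|u_{2t}\|\le C\|u_{1t}\|$. With $e_t^*$ the first $r_1$ coordinates of $e_t$,
$$u_{jt}=f_t^0+O\Big(\frac{\|e_t^*\|}{\sqrt N}\Big)\ \text{ if }z_t=j,\qquad u_{1t}=\Gamma f_t^0+O\Big(\frac{\|e_t^*\|}{\sqrt N}\Big)\ \text{ if }z_t=2.\tag{1}$$

For $w\in[0,1]^T$, let $|w|=\sum_tw_t$. A function of $w$ is called $\bar o(1)$ if for every $\eta>0$ there is $\epsilon>0$ such that, w.p.a.1, its norm is at most $\eta$ for all $|w|\le\epsilon T$. Write $\bar o(x)$ for $x\,\bar o(1)$.

**Lemma 1.** *Under Assumptions 1–3:*

*(1) $T^{-1}\sum_{z_t=j}u_{jt}u_{jt}'\overset p\to q_jI$, $\sum_t\|u_{1t}\|^2\le CT$ w.p.a.1, and $\sum_{z_t=2}\|b_t\|^2=O_p(T)$.*

*(2) $\sum_tw_t\|u_{1t}\|^2=\bar o(T)$.*

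*(3) For every $\eta>0$ there is $c_\eta>0$ such that, w.p.a.1, $\sum_{z_t=j}v_tu_{jt}u_{jt}'\succeq c_\eta TI$ for all $v\in[0,1]^T$ with $\sum_{z_t=j}v_t\ge\eta T$.*

*(4) Under Assumption 4, $\sum_{z_t=2}u_{2t}b_t'=O_p(\sqrt T)$.*

**Proof.** The remainders in (1) have mean square $o_p(1)$ over $t$, and $b_t$ is a subvector of $e_t^*$ when $z_t=2$. This gives part (1). It also shows that the empirical laws of $u_{1t}$ and $u_{2t}$ in the cases covered by (1) converge weakly, together with their second moments.

Hence $T^{-1}\sum_t\|u_{1t}\|^21_{\|u_{1t}\|>K}\le\eta$ w.p.a.1 for large $K$. Then $\sum_t w_t\|u_{1t}\|^2\le K^2|w|+\eta T$, which proves part (2).

By compactness of the sphere, $\sup_{\|x\|=1}F_j(|x'f|\le2\delta)\to0$ as $\delta\to0$. Weak convergence is uniform over bounded Lipschitz classes. So for small $\delta$, w.p.a.1, every unit vector $x$ has $|x'u_{jt}|\le\delta$ for at most $\eta T/2$ periods of regime $j$. Part (3) follows with $c_\eta=\eta\delta^2/2$.

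For part (4), the $b_t$ with $z_t=2$ are i.i.d. standard normal and independent of the $u_{2t}$. ∎

Given $w$, put $p_{jt}=1-w_t$ if $z_t=j$ and $p_{jt}=w_t$ otherwise. Thus $w=0$ is the true classification and $w=\tilde w$ gives the smoothed probabilities. Let $D_j=\operatorname{diag}(p_{jt})$, $T_j=\sum_tp_{jt}$, and let $T_j^0$ be the value of $T_j$ at $w=0$. Define
$$H(w)=\sup_{\Lambda_1,\Lambda_2}\ 2\sum_{j,t}p_{jt}\log\frac{L(x_t;\Lambda_j)}{L(x_t;0)}=\sum_j\sum_{l\le r_j}T_j\,\psi(\mu_{jl}/T_j).$$
Here $\mu_{j1}\ge\mu_{j2}\ge\dots$ are the eigenvalues of $X'D_jX$, $\psi(x)=(x-1-\log x)1_{x\ge1}$, and terms with $T_j=0$ are zero.

The second equality is the calculation of Tipping and Bishop (1999). If $\Lambda_j\Lambda_j'$ has eigenpairs $(\lambda_l,v_l)$, regime $j$ contributes $\sum_l[\frac{\lambda_l}{1+\lambda_l}v_l'X'D_jXv_l-T_j\log(1+\lambda_l)]$. This is maximized by the leading eigenvectors and $\lambda_l=(\mu_{jl}/T_j-1)_+$.

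**Lemma 2.** *Let $h(x)=-x\log x-(1-x)\log(1-x)$. For all $v\in\{0,1\}^T$,*
$$H(v)-C|v|\le H(\tilde w)+2\sum_th(\tilde w_t)+C|\tilde w|.$$
*In particular, $H(\tilde w)\ge H(v)-CT$.*

**Proof.** Let $\pi$ be the posterior law of the path $z'$ at $\tilde\Lambda$. The free energy identity (Neal and Hinton, 1998) is
$$l(\tilde\Lambda)=\mathbb E_\pi\Big[\sum_t\log L(x_t;\tilde\Lambda_{z'_t})+\log\Pr(z'\mid Q,\phi)-\log\pi(z')\Big].$$
The entropy of $\pi$ is at most the sum of the marginal entropies, $\sum_th(\tilde w_t)$. Changing one state changes $\log\Pr(\cdot\mid Q,\phi)$ by at most $C$. Hence
$$2\Big[l(\tilde\Lambda)-\sum_t\log L(x_t;0)-\log\Pr(z\mid Q,\phi)\Big]\le H(\tilde w)+2\sum_th(\tilde w_t)+C|\tilde w|.$$
To bound the left side below by $H(v)-C|v|$, keep in $l$ only the path that differs from $z$ where $v_t=1$, and maximize over the loadings. ∎

Let $\overline\mu$ and $\underline\mu$ be the largest and the smallest eigenvalue of $WW'$.

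**Lemma 3.** *Under Assumptions 1–3, (1) $\sum_{z_t=1}\tilde w_t=o_p(T)$, and (2) $|\tilde w|=o_p(T)$ if $\overline\mu-\underline\mu=o_p(T\log N)$.*

**Proof.** Let $\nu_{j1}\ge\dots\ge\nu_{jr_1}$ be the eigenvalues of $Y'D_jY$. Weyl's inequality gives $\nu_{jl}\le\mu_{jl}\le\nu_{jl}+\overline\mu$, and at $w=0$ also $\mu_{jl}\ge\nu_{jl}+\underline\mu$. Moreover $x-1-\log_+x\le\psi(x)\le x-\log_+x$ and $\|X\|^2=O_p(NT)$. Using Lemma 1(1) for the second line,
$$H(w)\le\|Y\|_F^2+\bar r\overline\mu-\nu_{2r_1}-\sum_j\sum_{l\le r_j}T_j\log_+(\nu_{jl}/T_j),$$
$$H(0)\ge\|Y\|_F^2+\bar r\underline\mu-(r_1T_1^0+r_2T_2^0)\log N-O_p(T).\tag{2}$$
By Lemma 2, at $w=\tilde w$,
$$\nu_{2r_1}+\sum_j\sum_{l\le r_j}T_j\log_+\frac{\nu_{jl}}{T_j}\le(r_1T_1^0+r_2T_2^0)\log N+\bar r(\overline\mu-\underline\mu)+O_p(T).\tag{3}$$
The right side is $o_p(NT)$. If $\sum_{z_t=1}\tilde w_t\ge\eta T$, then $\nu_{2r_1}\ge cNT$ by Lemma 1(3). This proves part (1).

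Part (1) and Lemma 1(3) give $\nu_{1r_1}\ge cNT$ w.p.a.1. They also give $\nu_{2r_2}\ge cNT$ unless $T_2\le\eta T$. So the left side of (3) is at least $(r_1T_1+r_2T_2-r_2\eta T)\log N-O(T)$, and
$$d\,(T_1-T_1^0)\le r_2\eta T+o_p(T).$$
Since $T_1-T_1^0=|\tilde w|-2\sum_{z_t=1}\tilde w_t$ and $\eta$ is arbitrary, part (2) follows. ∎

## B Expansion of the Concentrated Likelihood

**Lemma 4.** *Let $A\succeq0$ have rank $k$, positive eigenvalues at least $\alpha$, and range projection $P$. If $B$ is symmetric with $\|B\|\le\alpha/4$, the sum of the $k$ largest eigenvalues of $A+B$ exceeds $\operatorname{tr}A+\operatorname{tr}(PB)$ by an amount in $[0,2\|BP\|_F^2/\alpha]$.*

**Proof.** The sum is the maximum of $\operatorname{tr}\Pi(A+B)$ over orthogonal projections $\Pi$ of rank $k$. Taking $\Pi=P$ gives the lower bound.

For general $\Pi$, let $P^\perp=I-P$ and $x=\operatorname{tr}(P-P\Pi P)=\operatorname{tr}(P^\perp\Pi P^\perp)$. Then $\|P^\perp\Pi P\|_F^2=\operatorname{tr}[P\Pi P-(P\Pi P)^2]\le x$. Hence
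$$\operatorname{tr}\Pi A\le\operatorname{tr}A-\alpha x,\qquad\operatorname{tr}(\Pi-P)B\le2\|B\|x+2\sqrt x\,\|BP\|_F.$$
The excess is at most $-\alpha x/2+2\sqrt x\|BP\|_F\le2\|BP\|_F^2/\alpha$. ∎

In the rest of this section Assumptions 1, 2 and 4 hold, so $W$ is independent of $Y$. Let $G=WW'-nI_T$ and $\gamma=\sqrt{NT}+T$. Let $U_j^0$ have rows $u_{jt}'1_{z_t=j}$.

**Lemma 5.** *(1) $\|G\|\le C\gamma$ w.p.a.1, and $\operatorname{diag}(w)^{1/2}G\operatorname{diag}(w)^{1/2}=\bar o(\gamma)$.*

*(2) $U_j^{0\prime}GU_j^0=O_p(T\sqrt N)$. On an enlarged probability space there are i.i.d. $\xi_t=(\xi_{1t}',\xi_{2t}')'\sim\mathcal N(0,I_{\bar r})$, independent of $Y$, the factors and the states, such that the rows $\xi_{jt}^{*\prime}$ of $GU_j^0/\sqrt{NT}$ satisfy, uniformly in $t$,*
$$\|\xi_{jt}^*-\sqrt{q_j}\,\xi_{jt}\|\le o_p(1)(\|\xi_t\|+\|u_{1t}\|).$$

**Proof.** (1) By Davidson and Szarek (2001, Theorem II.13), the $m$ singular values (zeros included) of an $m\times n$ standard normal matrix lie within $y=\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. On this event the corresponding principal submatrix of $G$ has norm at most $2\sqrt ny+y^2$. Taking $m=T$ and $x=\sqrt T$ gives the first claim.

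Now take $m=\lceil\sqrt\epsilon T\rceil$ and $x^2=4m\log(eT/m)$. There are at most $e^{x^2/4}$ sets of $m$ periods, so w.p.a.1 the bound holds for all of them. If $|w|\le\epsilon T$, at most $m$ periods have $w_t>\sqrt\epsilon$. The weighted matrix therefore has norm at most $2\sqrt ny+y^2+3\epsilon^{1/4}\|G\|$, and $\limsup y^2/T\to0$ as $\epsilon\to0$.

(2) Condition on $Y$, the factors and the states. W.p.a.1 the blocks $U_j^0(U_j^{0\prime}U_j^0)^{-1/2}$ exist and form a $T\times\bar r$ matrix $\mathcal U$ with orthonormal columns. Otherwise draw the $\xi_t$ independently. The matrix $Z=W'\mathcal U$ is standard normal and independent of $M_{\mathcal U}W$. With $\Xi_0$ an independent $\bar r\times\bar r$ standard normal matrix, set
$$\Xi=M_{\mathcal U}WZ(Z'Z)^{-1/2}+\mathcal U\,\Xi_0 .$$
Given $Z$, $\Xi$ is a standard normal matrix. Let $\xi_t'$ be its rows. Then
$$G\,\mathcal U=WZ-n\,\mathcal U=\mathcal U(Z'Z-nI)+(\Xi-\mathcal U\,\Xi_0)(Z'Z)^{1/2},\qquad\mathcal U'G\,\mathcal U=Z'Z-nI.$$
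Both claims follow from Lemma 1(1), since $Z'Z-nI=O_p(\sqrt N)$ and row $t$ of $\mathcal U$ has norm at most $C\|u_{1t}\|/\sqrt T$. ∎

Define
$$\zeta_t=2\Big(\frac{u_{1t}'\xi_{1t}}{\sqrt{q_1}}-\frac{u_{2t}'\xi_{2t}}{\sqrt{q_2}}\Big),\qquad S_t=\|b_t\|^2+\|u_{2t}\|^2-\|u_{1t}\|^2+\sqrt\kappa\,\zeta_t,$$
$$g_t=(-1)^{z_t}(S_t-d\log N),\qquad k_t=\sum_j\frac{\|u_{jt}\|^2}{q_j},\qquad R_t=\|b_t\|^2+(1+\sqrt\kappa)(\|u_{1t}\|^2+\|\xi_t\|^2).$$
The next lemma is the key step. It shows that near the truth $H$ is nearly additive over periods, with $g_t$ the gain from misdating period $t$.

**Lemma 6.** *For every $\eta\in(0,1/2)$ there is $\epsilon>0$ such that, w.p.a.1, for all $|w|\le\epsilon T$,*
$$\Big|H(w)-H(0)-\sum_tw_t[g_t-\kappa(1-w_t)k_t]\Big|\le O_p(1)+C|w|+\eta\sum_tw_t[R_t+\kappa(1-w_t)k_t],$$
*where the $O_p(1)$ term does not depend on $w$.*

**Proof.** Let $\Delta_{jt}=p_{jt}-1_{z_t=j}$, so that $\Delta_{1t}=-\Delta_{2t}=(-1)^{z_t}w_t$, and let $\Delta_j=\operatorname{diag}(\Delta_{jt})$. By Lemma 1, $\Sigma_j=U_j'D_jU_j=T(q_jI+\bar o(1))$. The matrix $A_j=ND_j^{1/2}U_jK_j'K_jU_j'D_j^{1/2}$ is the weighted Gram matrix of the first $r_j$ coordinates. It has $r_j$ positive eigenvalues $\alpha_{jl}\ge cNT$, and its range projection is $P_j=D_j^{1/2}U_j\Sigma_j^{-1}U_j'D_j^{1/2}$.

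Step (1): Let $H^*$ be $H$ with $\alpha_{jl}$ in place of $\mu_{jl}$. Then
$$H^*(w)=\sum_t(\|a_t\|^2+p_{1t}\|b_t\|^2)-\sum_jT_j\big[r_j(1+\log N)+\log\det(K_jK_j')+\log\det(\Sigma_j/T_j)\big].$$
Along the segment from $0$ to $w$, the gradient of $T_j\log\det(\Sigma_j/T_j)$ in $\Sigma_j$ is $T_j\Sigma_j^{-1}=I+\bar o(1)$, and its derivative in $T_j$ is bounded. Hence
$$H^*(w)-H^*(0)=\sum_t\Delta_{1t}(S_t-\sqrt\kappa\zeta_t-d\log N)+O(|w|)+\bar o(1)\sum_tw_tR_t.\tag{4}$$

Step (2): Write $D_j^{1/2}XX'D_j^{1/2}=nI+A_j+B_j$, where
$$B_j=-n(I-D_j)+G_j+\Omega_j,\qquad G_j=D_j^{1/2}GD_j^{1/2},$$
$\Omega_1=0$, and $\Omega_2$ has entries $\sqrt{p_{2s}p_{2t}}\,b_s'b_t$. By Lemmas 1 and 5, $\|B_j\|\le N+C\gamma+\sum_tp_{2t}\|b_t\|^2=\bar o(NT)$. Put
$$\iota_j=n\operatorname{tr}P_j(I-D_j),\qquad\tau_j=\operatorname{tr}P_jG_j,\qquad\beta_j=\operatorname{tr}P_j\Omega_j.$$
If $N\ge T$, then $\|G_jP_j\|_F^2\le C\gamma^2\le CNT$. If $N<T$, then $0\preceq G_j+nI\preceq CTI$, so $G_j^2\preceq CT(G_j+nI)+2n^2I$. In both cases
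$$\|B_jP_j\|_F^2\le C(n\iota_j+NT+T|\tau_j|+NT\beta_j).$$
Lemma 4 now expands $\sum_l(\mu_{jl}-\alpha_{jl})$. Each difference is nonnegative, $\psi'=1-O(1/N)$ on the relevant range, and $0\le\iota_j\le r_jn$. Therefore
$$H(w)-H^*(w)=\sum_j\big[r_jn-\iota_j+\tau_j+O(1+\iota_j/T+|\tau_j|/N+\beta_j)\big].\tag{5}$$

Step (3): From the formula for $P_j$,
$$\iota_j=n\sum_tw_t(1-w_t)u_{jt}'\Sigma_j^{-1}u_{jt},\qquad\iota_1+\iota_2=(1+\bar o(1))\,\kappa\sum_tw_t(1-w_t)k_t.\tag{6}$$
By Lemma 1(2), Lemma 1(4) and the Cauchy–Schwarz inequality,
$$0\le\beta_2\le\frac CT\Big\|\sum_tp_{2t}u_{2t}b_t'\Big\|_F^2\le O_p(1)+\bar o(1)\sum_tw_t\|b_t\|^2.\tag{7}$$
Finally, $\tau_j=\operatorname{tr}[\Sigma_j^{-1}U_j'D_jGD_jU_j]$ and $D_jU_j=U_j^0+\Delta_jU_j$, so
$$\tau_j(w)-\tau_j(0)=\operatorname{tr}[(\Sigma_j^{-1}-\Sigma_j(0)^{-1})U_j^{0\prime}GU_j^0]+2\sqrt{NT}\sum_t\Delta_{jt}u_{jt}'\Sigma_j^{-1}\xi_{jt}^*+\operatorname{tr}[\Sigma_j^{-1}U_j'\Delta_jG\Delta_jU_j].$$
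By Lemma 5, the first term is $O_p(\sqrt N/T)\sum_tw_t\|u_{1t}\|^2$ and the third is $\bar o(\gamma/T)\sum_tw_t\|u_{1t}\|^2$, where $\gamma/T=1+\sqrt\kappa$. Applying Lemma 5(2) to the second term gives
$$\sum_j[\tau_j(w)-\tau_j(0)]=\sqrt\kappa\sum_t\Delta_{1t}\zeta_t+\bar o(1)\sum_tw_tR_t,\qquad|\tau_j(w)|\le O_p(\sqrt N)+C\sum_tw_tR_t.\tag{8}$$
Subtract (5) at $0$ from (5) at $w$, and insert (4) and (6)–(8). ∎

## C Proof of Theorem 1

Part (1): By Lemma 5, $\overline\mu-\underline\mu\le2\|G\|=O_p(\gamma)=o_p(T\log N)$. Apply Lemma 3(2).

Part (2): Now $d\log N\le A\sqrt\kappa$ for a constant $A$, and $\kappa\to\infty$.

Step (1): We construct a classification that beats the truth. By (1) and Assumption 2, for some $K_0\ge1$ a positive fraction of the periods has $z_t=2$, $\|u_{2t}\|\ge1/K_0$ and $\|u_{1t}\|\le K_0$, w.p.a.1. Given $Y$ and the states, the $\zeta_t$ are independent $\mathcal N(0,4k_t)$. Hence for a large $K\ge K_0$, w.p.a.1 a positive fraction of the periods satisfies
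$$z_t=2,\qquad\|u_{1t}\|\le K,\qquad\|\xi_t\|\le K,\qquad\zeta_t\ge A+2.$$
With $\eta=1/(4K^2)$, each of them has $g_t-\eta R_t\ge\frac32\sqrt\kappa-K^2-1$. Let $v$ indicate $\lfloor\epsilon_0T\rfloor$ such periods, with $\epsilon_0$ small enough for Lemma 6. Then w.p.a.1
$$H(v)-H(0)\ge\epsilon_0T\sqrt\kappa .$$

Step (2): For $|w|\le\epsilon_0T$, Lemma 6 gives
$$H(w)-H(0)\le O_p(T)+C\sqrt\kappa\sum_tw_t(1+\|u_{1t}\|^2+\|\xi_t\|^2).$$
This is because $\|b_t\|^2$ has a negative coefficient when $z_t=1$, and its sum over $z_t=2$ is $O_p(T)$. The right side is $\bar o(T\sqrt\kappa)$, by Lemma 1(2) and the same truncation argument for $\xi_t$. By Lemma 2 and Step (1), $H(\tilde w)-H(0)\ge\epsilon_0T\sqrt\kappa-CT$. So there is $\epsilon>0$ with $|\tilde w|\ge2\epsilon T$ w.p.a.1.

Step (3): We show that $\sum_t\tilde w_t(1-\tilde w_t)=o_p(T)$. Use the notation of Lemma 6 at $w=\tilde w$. By Lemma 3(1) and Lemma 1, $cTI\preceq\Sigma_1\preceq CTI$ w.p.a.1. Apply Lemma 4 to $A_1$ and $-n(I-D_1)$, and Weyl's inequality to the other terms:
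$$\sum_{l\le r_1}\mu_{1l}\le\operatorname{tr}Y'D_1Y+r_1n-\iota_1/2+C\gamma,\qquad\sum_{l\le r_2}\mu_{2l}\le\operatorname{tr}Y'D_2Y+r_2n+C\gamma.$$
Since $\psi(x)\le x$, we get $H(\tilde w)\le\|Y\|_F^2+\bar rn-\iota_1/2+C\gamma$. Lemma 2, inequality (2) and $\underline\mu\ge n-C\gamma$ then give $\iota_1=O_p(\gamma+T\log N)=o_p(N)$. By the first formula in (6), $\sum_t\tilde w_t(1-\tilde w_t)\|u_{1t}\|^2=o_p(T)$. The claim follows from Lemma 1(3).

Step (4): The periods with $\tilde w_t<p$ contribute at most $(1-p)^{-1}\sum_t\tilde w_t(1-\tilde w_t)=o_p(T)$ to $|\tilde w|$. Those with $z_t=1$ contribute $o_p(T)$ by Lemma 3(1). By Step (2), at least $\epsilon T$ periods remain w.p.a.1.

For the last claim, let $\tilde q_j=T^{-1}\sum_t\tilde p_{tj|T}$. Then $\tilde q_2\le q_2-\epsilon$ w.p.a.1, so $\|Q^0\tilde q-\tilde q\|\ge c$. The definition of $\tilde Q$ gives $\tilde Q\tilde q-\tilde q=O(1/T)$. Hence $\|\tilde Q-Q^0\|\ge c/2$ w.p.a.1. ∎

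## D Details for Theorem 2

**Proof of Proposition 1.** The set $\{\|a\|\le\sqrt N,\|b\|\le1\}$ has volume of order $N^{r_2/2}$, and on it the density of $y_t$ is at least $cN^{-r_1/2}$ in both regimes. The other coordinates of $x_t$ have the same law in both regimes. So the two laws of $x_t$ have a common component of mass $cN^{-d/2}$.

The data can thus be generated by marking each period independently with this probability, and drawing the marked observations from the common component. Let $\mathcal I$ be the set of marked even periods. Condition on the data, the marks and the states outside $\mathcal I$. By the Markov property, the states in $\mathcal I$ are independent, and each takes either value with probability at least $(\min_{j,k}Q_{jk}^0)^2$. The number of errors of any estimator therefore dominates a binomial variable with $|\mathcal I|$ trials and this success probability. Since $|\mathcal I|\ge cTN^{-d/2}$ w.p.a.1, the result follows. ∎

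Now let the assumptions of Theorem 2 hold. Note that $\theta\asymp1+\sqrt\kappa$, so that
$$\ell=\frac{d\log N}{2\theta}\to\infty .$$
Let $\theta'$ be the maximum of $1$ and the larger roots of $x^2-(1-\rho_l-\kappa s_l/4)x-\kappa s_l$. This polynomial is positive at $x=4$ and at the larger root of $x^2-(1-\rho_l)x-\kappa s_l$. Hence $\theta'<4$ and $\theta'\le\theta$, and $\theta'<\theta$ whenever $\kappa>\kappa^*$. Put
$$g_t^+=g_t+\eta R_t+\eta\log N,\qquad\varphi(g)=\max_{0\le x\le1}[xg+2h(x)]=2\log(1+e^{g/2}).$$
Given the states, $\omega_t=(f_t^{0\prime},e_t^{*\prime},\xi_t')'$ are independent standard normal vectors of fixed dimension.

**Lemma 7.** *There is $C$ such that for every small fixed $\eta>0$ and all large $N,T$:*

*(1) $\mathbb E[\varphi(g_t^+)\mid z_t=1]\le N^{-(1-\eta)d/2}$.*

*(2) $\mathbb E[\varphi(g_t^+)\mid z_t=2]\le C_\eta\theta e^{-(1-C\eta)\ell}$ and*
$$\mathbb E[\varphi(g_t^+-\kappa k_t/4)\mid z_t=2]\le C_\eta\theta\exp\Big\{-\frac{(1-\eta)\theta\ell}{\theta'+C\eta\theta}\Big\}.$$

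*(3) $e^{-(1+C\eta)\ell}\le\Pr(g_t-\eta R_t\ge\eta\log N\mid z_t=2)\to0$.*

**Proof.** (1) Here $g_t^+\le C(1+\|\omega_t\|^2)\log N-\|b_t\|^2/2$, and $\varphi(g)\le\min(g_++2,2e^{g/2})$. The event $\|\omega_t\|>\log N$ contributes less than any power of $N$. Since $b_t$ has density at most $CN^{-d/2}$, its complement contributes at most
$$CN^{-d/2}\int\varphi(C\log^3N-\|b\|^2/2)\,db\le N^{-d/2}(\log N)^C.$$

(2) When $z_t=2$, the variables $S_t$, $R_t$ and $k_t$ are quadratic forms in $\omega_t$, with $|S_t|+R_t\le C\theta\|\omega_t\|^2$. Dropping the remainders in (1) changes the matrices of $S_t$ and $\kappa k_t$ by $O((1+\kappa)/\sqrt N)=o(\theta)$. After this, in an eigenbasis of $\Gamma'\Gamma$,
$$S_t=\|b_t\|^2+\sum_l\big[(1-\rho_l)f_l^2+2\sqrt{\kappa s_l}\,f_l\upsilon_l\big],\qquad k_t=\sum_ls_lf_l^2.$$
Here $f_l$ and $\sqrt{s_l}\,\upsilon_l$ are the coordinates of $f_t^0$ and of $\Gamma'\xi_{1t}/\sqrt{q_1}-\xi_{2t}/\sqrt{q_2}$, so $b_t,f_l,\upsilon_l$ are independent standard normal. The largest eigenvalues of $S_t$ and $S_t-\kappa k_t/4$ are therefore $\theta+o(\theta)$ and $\theta'+o(\theta)$.

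Adding $\eta R_t$, they are at most $\theta+C_1\eta\theta$ and $\theta'+C_1\eta\theta$ for some $C_1$. For $0<\vartheta\le1$ we have $\varphi(g)\le(2/\vartheta)e^{\vartheta g/2}$. Take $1/\vartheta=\theta+2C_1\eta\theta$ and $1/\vartheta=\theta'+2C_1\eta\theta$ respectively. The Gaussian exponential moments are then bounded by constants depending only on $\eta$, and the remaining factor is $(2/\vartheta)N^{-\vartheta(d-\eta)/2}$.

(3) The form $S_t-\eta R_t$ has norm at most $C\theta$ and largest eigenvalue at least $(1-C\eta)\theta$. The event occurs if the squared coordinate of $\omega_t$ along the top eigenvector exceeds $2(1+C'\eta)\ell$, for a suitable $C'$, and the other coordinates have norm at most one. The normal tail gives the lower bound. The event also forces $\|\omega_t\|^2\ge c\ell$, so its probability tends to zero. ∎

**Proof of Theorem 2.** By Theorem 1(1), $|\tilde w|=o_p(T)$, so Lemma 6 applies to $\tilde w$ for every fixed $\eta$. Combine it with Lemma 2, and use $C\le\frac\eta2\log N$ and the definition of $\varphi$. W.p.a.1, for all $v\in\{0,1\}^T$,
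$$H(v)-H(0)-C|v|+\frac\eta2|\tilde w|\log N\le O_p(1)+\sum_t\varphi\Big(g_t^+-\frac\kappa2(1-\tilde w_t)k_t\Big).\tag{9}$$

*Upper bound.* Take $v=0$. By Lemma 7(1)–(2) and Markov's inequality,
$$|\tilde w|\log N=O_p\big(1+\theta Te^{-(1-C\eta)\ell}\big).$$
Since $\theta=o(\log N)$, choosing $C\eta<\delta$ gives $\tilde m\le2|\tilde w|=o_p(1+Te^{-(1-\delta)\ell})$. As $\tilde m$ is an integer, $\tilde m\le Te^{-(1-\delta)\ell}$ w.p.a.1.

*Lower bound.* We may assume $Te^{-(1+\delta)\ell}\ge1$, since otherwise there is nothing to prove, and that $\kappa$ has a limit in $[0,\infty]$. If the limit is at most $\kappa^*$, then $\theta\to1$. The claim then follows from Proposition 1, applied to the estimator that picks the more probable regime.

Otherwise there is $\delta_0\in(0,1)$ with $1\le\theta'\le(1-\delta_0)\theta$ eventually. Take $\eta$ small relative to $\delta$ and $\delta_0$. Let $v$ indicate the periods with $z_t=2$ and $g_t-\eta R_t\ge\eta\log N$. Given the states, $|v|$ is binomial. By Lemma 7(3), $|v|=o_p(T)$ and, w.p.a.1, $|v|\ge cm^*$, where $m^*=Te^{-(1+C\eta)\ell}\to\infty$. By Lemma 6, the left side of (9) is w.p.a.1 at least
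$$\frac\eta2|v|\log N-O_p(1)\ge\theta m^*.$$

Split the sum on the right side of (9) into two groups. The first consists of the periods with $z_t=1$ and those with $z_t=2$, $\tilde w_t<1/2$. Their terms are at most $\varphi(g_t^+)$ and $\varphi(g_t^+-\kappa k_t/4)$ respectively. By Lemma 7(1)–(2), their total is
$$O_p(\theta Te^{-(1+\delta_0/3)\ell})=o_p(\theta m^*).$$
The second group has at most $\tilde m$ periods, all with $z_t=2$, and each term is at most $2+C\theta\|\omega_t\|^2$. Their total is at most
$$C\theta\ell\,\tilde m+C\theta\sum_t\|\omega_t\|^21_{\|\omega_t\|^2>8\ell}=C\theta\ell\,\tilde m+O_p(\theta Te^{-2\ell}).$$
It follows that $\tilde m\ge cm^*/\ell\ge Te^{-(1+\delta)\ell}$ w.p.a.1. ∎

## E Proof of Theorem 3

Part (1): $\overline\mu\le\|E\|^2=O_p(N+T)=o_p(T\log N)$, so Lemma 3(2) applies.

Part (2): Here $N/T\to\infty$, and $T\log N\le2N/c_0$ eventually. The first row of $W$ has squared norm $KN+o_p(N)$. The matrix formed by the other rows has squared norm at most $2N$ w.p.a.1. Assumption 3 holds.

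Let $v$ assign period 1 to regime 2 and all other periods to regime 1. As in (2),
$$H(v)\ge\psi(\|x_1\|^2)+\sum_{t\ge2}\|y_t\|^2-r_1T\log N-O_p(T)\ge\|Y\|_F^2+(K-2r_1/c_0)N-o_p(N).$$

Fix $\eta>0$ and consider the event $\sum_t\tilde p_{t2|T}\ge\eta T$. On it, Lemmas 3(1) and 1(3) give $\mu_{jr_j}\ge cNT$ at $w=\tilde w$ for both $j$. Let $\Phi_j$ contain the $r_j$ leading left singular vectors of $D_j^{1/2}X$. Its first row has squared norm at most $\|x_1\|^2/\mu_{jr_j}$, which is $o_p(1)$ by Lemma 1(2). Separating the first row of $W$ from the others gives $\|\Phi_j'D_j^{1/2}W\|_F^2\le4r_jN+o_p(N)$. Hence
$$H(\tilde w)\le\sum_j\|\Phi_j'D_j^{1/2}X\|_F^2\le\|Y\|_F^2+4\bar rN+o_p(N).$$
By the choice of $K$ and Lemma 2, the event has probability tending to zero. ∎

## F Proof of Theorem 4

Let $\hat Y=X\hat V$, and let $\hat M$ be the diagonal matrix of the $r_1$ largest eigenvalues of $X'X$. By Lemma 1, these lie between $cNT$ and $CNT$ w.p.a.1. Split $\hat V$ into its first $r_1$ rows $\hat V_1$ and the rest $\hat V_2$. Then
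$$\hat V_1=Y'\hat Y\hat M^{-1},\qquad\hat V_2=W'\hat Y\hat M^{-1},\qquad\hat V_1'\hat V_1=I-\hat V_2'\hat V_2 .$$
The restricted estimator is the unrestricted estimator for the data $\hat Y$, with no block $W$. It remains to verify Lemma 1 for $\hat Y$.

Step (1): We write $\hat Y=Y\Psi+\mathcal E$ with $\Psi$ nearly orthogonal.

Under Assumption 3 with $N=O(T^2)$, take $\Psi=\hat V_1$ and $\mathcal E=W\hat V_2$. Since $\|\hat V_2\|^2\le C\|W\|^2/(NT)$, we have $\Psi'\Psi=I+o_p(1)$ and $\|\mathcal E\|_F^2=O_p((N+T)^2/(NT))=O_p(T)$.

Under Assumption 4, use $(YY'+G)\hat Y=\hat Y(\hat M-nI)$ and take
$$\Psi=\hat V_1\hat M(\hat M-nI)^{-1}=\hat V_1+O_p(1/T),\qquad\mathcal E=G\hat Y(\hat M-nI)^{-1}.$$
Since $\mathbb EG^2=n(T+1)I$ and $G$ is independent of $Y$, $\|GY\|_F=O_p(NT)$. The inequality $\|\mathcal E\|_F\le C(\|GY\|_F+\|G\|\|\mathcal E\|_F)/(NT)$ then gives $\|\mathcal E\|_F=O_p(1)$. Also $\|W'Y\|_F=O_p(N\sqrt T)$, so $\hat V_2=O_p(T^{-1/2})$ and $\Psi'\Psi=I+O_p(1/T)$.

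Step (2): Factor $\Psi'$ as an orthogonal matrix times an upper triangular matrix $\Theta$ with positive diagonal. As the Cholesky factor of $\Psi\Psi'$, $\Theta$ equals $I+o_p(1)$ in the first case and $I+O_p(1/T)$ in the second. After a rotation, which does not affect the regime probabilities,
$$\hat y_t=\Theta y_t+\mathcal E_t,\qquad\hat b_t=\Theta_{22}b_t+O(\|\mathcal E_t\|),\qquad\sum_t\|\mathcal E_t\|^2=\|\mathcal E\|_F^2,\tag{10}$$
where $\Theta_{22}$ is the lower right $d\times d$ block of $\Theta$.

Define $\hat u_{jt}$ from $\hat y_t$ as before. Then $\sum_t\|\hat u_{jt}-u_{jt}\|^2=o_p(T)$ and $\sum_{z_t=2}\|\hat b_t\|^2=O_p(T)$. So the proof of Lemma 1(1)–(3) applies to $\hat Y$. Lemma 3 with $\overline\mu=\underline\mu=0$ proves part (1).

Step (3): Under Assumption 4, $\sum_t\|\hat u_{2t}-u_{2t}\|^2=O_p(1/T+1/N)$. By (10) and the Cauchy–Schwarz inequality, Lemma 1(4) also holds for $\hat Y$. With no block $W$, the proof of Lemma 6 has $n=0$ and $\iota_j=\tau_j=0$, and it uses only Lemma 1. It gives the same expansion for $\hat Y$ with $\kappa$ replaced by $0$.

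By (10), replacing $\hat y_t$ by $y_t$ changes $g_t$ and $R_t$ by at most $\eta R_t+C_\eta\|\mathcal E_t\|^2$, and $\sum_t\|\mathcal E_t\|^2=O_p(1)$. Hence (9) with $v=0$ holds for $\hat w$, with $g_t$ and $R_t$ evaluated at $\kappa=0$. For these variables Lemma 7 holds with $\theta(0)=1$ and $\ell=\frac d2\log N$, whatever the ratio $N/T$. The upper bound argument of Theorem 2 now gives $\hat m\le TN^{-(1-\delta)d/2}$ w.p.a.1. ∎
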